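# The Olympic rule: Optimal Elimination Orders for Many-Class Nearest Neighbor Classification

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper concerns the order in which a nearest neighbor classifier should eliminate classes.

The IOC algorithm of Liu, Yang and Moore deletes losing classes, refills the $k$ neighbors from the survivors, and votes again. It was designed for speed, as an approximation to $k$-NN. We ask which tournament of this kind is the most *accurate*. There is a real trade-off, because deleting a class with more votes brings in more new neighbors.

In the large-sample limit, every tournament that spares a leading class in each round is at least as accurate as $k$-NN, for every distribution. Deleting one class with the fewest votes, which we call the Olympic rule, is exactly optimal under uniform label noise. With three classes it is exactly optimal for every distribution. Whenever the best class is unique, its regret is within a factor $1+o(1)$ of the optimum as $k\to\infty$, while IOC can lose an exponential factor.

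However, with five or more classes and large $k$, no tournament is optimal for all distributions. It can pay to delete the leader.

**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Algorithms, Theory

**Keywords:** k nearest neighbor, elimination tournament, selection, instant runoff

## 1. INTRODUCTION

This paper treats elimination as a statistical device. Liu, Yang and Moore [12] replaced the plurality vote of $k$-NN by a tournament so that metric trees could answer a query by counting. They found little change in accuracy, and regarded the two methods as approximations to the Bayes rule with neither generally ahead.

A tournament, though, has a choice to make in every round. Deleting a class gives up a candidate and frees the places it held among the $k$ neighbors. A class with few votes is a small loss, but its removal buys little information. We ask how this choice should be made, and whether one policy is best for all data.

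We show that $k$-NN is the *least* accurate of the tournaments that always spare a leader. At the other end is the one-at-a-time procedure of the International Olympic Committee, which inspired IOC but differs from it. We prove this procedure optimal in three senses, against all adaptive deletion orders. We also determine, for every number of classes except four, whether a single tournament can be best for all distributions when $k$ is large.

## 2. ELIMINATION TOURNAMENTS

There are $m\ge2$ classes, and $k=2h-1$ is odd. Let $p=(p_1,\dots,p_m)$ be the class probabilities at the query. We take them to be positive, except that zeros are allowed in this section, in Lemma 1 and in Theorem 1.

We work in the limit of Cover and Hart [4], where the labels of the neighbors, read in order of distance, are independent draws from $p$. Let $n_i(t)$ be the *count* of class $i$ among the first $t$ labels. For a set $A$ of classes, let $\tau_A$ be the first $t$ with $\sum_{i\in A}n_i(t)=k$.

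**DEFINITION 1.** *A* tournament *starts with the active set $A=\{1,\dots,m\}$. While $|A|\ge2$, it deletes a nonempty proper subset of $A$ at time $\tau_A$. The choice may depend on independent coins and on all labels up to that time, including those of deleted classes. It must be symmetric under renaming the classes. The last class left is the winner $W$.*

*A* leader *is an active class of largest count. A tournament is* cautious *if every round spares at least one leader.*

Three cautious tournaments concern us. Ties are broken uniformly at random.

1. **$k$-NN** deletes everything except one leader.
2. **IOC** [12, Section 3.2] selects a class with at least $h$ votes if there is one. Otherwise it deletes all classes with at most $\lfloor k/|A|\rfloor$ votes. If that would delete every class, we let it delete one at random.
3. **The Olympic rule**, OLY, deletes one class of smallest count.

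The *accuracy* of a tournament $T$ is $\mathbb E\,p_W$. Its *regret* and *miss probability* are
$$\mathrm{reg}_T=\max_i p_i-\mathbb E\,p_W,\qquad \mathrm{miss}_T=\Pr\big(p_W<\max_i p_i\big).$$

For a cautious tournament, this model gives the limiting error rate on any distribution of $(X,Y)$ over $\mathbb R^d\times\{1,\dots,m\}$ with almost surely no distance ties. Indeed, if $X_{(j)}$ is the $j$-th neighbor and $f$ is integrable, then $\mathbb E|f(X_{(j)})-f(X)|\to0$ for fixed $j$ as the training set grows [7, Lemma 5.4]. So the first $t$ labels can be coupled to independent draws from $p(X)$ with probability tending to one. A cautious tournament ends almost surely, since it always keeps a class that has appeared. Letting $t\to\infty$, its error rate tends to $1-\mathbb E\,p_W(X)$.

We use two reductions. First, when bounding all tournaments from above, we may assume that they delete one class per round. A batch can be deleted in random order over several rounds.

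Second, symmetry lets us evaluate a tournament in the *shuffled model*, where $p$ is replaced by a uniformly random rearrangement $P$. Asymmetric rules gain nothing in this model, since a random renaming of the classes makes them symmetric without changing their value.

## 3. THE OLYMPIC RULE

### 3.1 Earlier arguments and where they stop

The theorems stated in [12] give conditions under which IOC agrees with $k$-NN. They do not say which is better when the two disagree. The usual tool for such comparisons is an exchange argument going back to Bahadur and Goodman [2].

**Lemma 1.** *Shuffle the entries of $p$ within a set of classes containing $i$ and $j$, and call the result $P$. Let $u$ be nondecreasing. For any history of labels and coins with counts $n_i\ge n_j$,*
$$\mathbb E[u(P_i)-u(P_j)\mid\text{history}]\ge0 .$$

*Proof.* The posterior weight of $P$ is proportional to $\prod_lP_l^{n_l}$. Pair each arrangement with the one that exchanges $i$ and $j$. The pair contributes
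$$\big(P_i^{n_i}P_j^{n_j}-P_i^{n_j}P_j^{n_i}\big)\big(u(P_i)-u(P_j)\big)\prod_{l\ne i,j}P_l^{n_l}\ \ge 0.\qquad\square\tag{1}$$

The lemma identifies the least promising class, but not the best class to delete. Take $k=9$ and counts $(4,3,2)$. Deleting the third class brings two new votes, and deleting the second brings three. The choices lead to different experiments, which the lemma does not compare.

### 3.2 Main results

**Theorem 1.** *For every $k$, $m$, $p$ and nondecreasing $u$, every cautious tournament has $\mathbb E\,u(p_W)$ at least as large as $k$-NN has. If $k\ge3$ and $p$ has at least three nonzero entries, not all equal, then IOC and OLY are strictly more accurate than $k$-NN.*

**Theorem 2.** *Let $p\propto(\lambda,1,\dots,1)$ with $\lambda>1$. For every $k$ and $m$, OLY is the most accurate of all tournaments.*

**Theorem 3.** *Let $p_1>p_2\ge\dots\ge p_m$. For every $k$ we have $\mathrm{miss}_{\rm OLY}\le2^{m-1}\inf_T\mathrm{miss}_T$. Moreover,*
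$$\lim_{k\to\infty}\frac{\mathrm{reg}_{\rm OLY}}{\inf_T\mathrm{reg}_T}=\lim_{k\to\infty}\frac{\mathrm{miss}_{\rm OLY}}{\inf_T\mathrm{miss}_T}=1 .$$
*For some $p$ with $m=3$, the corresponding ratios for IOC grow exponentially in $k$.*

**Theorem 4.** *(a) If $m\le3$, OLY is the most accurate tournament for every $k$ and $p$.*

*(b) If $m\ge5$ and $k$ is sufficiently large in terms of $m$, no tournament is most accurate for every $p$.*

**Remarks.** By Theorem 1, the limiting error rate of IOC never exceeds that of $k$-NN. Theorem 2 describes a true label corrupted by uniform noise. In Theorem 3 the competitor may be tuned to the unordered entries of $p$. Theorem 4 leaves $m=4$ open.

The comparisons are at equal $k$, not equal work: OLY uses up to $k(1+\frac13+\dots+\frac1m)$ votes in all. They concern the large-sample limit, so they are consistent with the finite-sample tables of [12]. They do not cover the dove-tailed implementation in that paper, whose deletion order can depend on unread labels through the trees.

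The theorems also apply to elections. Suppose $k$ voters have independent Plackett–Luce rankings [13], formed by drawing candidates without replacement with weights $p$. After a deletion, the displaced voters choose independently from $p$ restricted to the survivors. Every symmetric elimination procedure that observes only current first choices is therefore a tournament. Here $k$-NN is plurality voting and OLY is instant runoff.

## 4. PROOFS

### 4.1 Elimination does not hurt (Theorem 1)

Work in the shuffled model. Let $L_r$ be a leader spared in round $r$, and put $L_r=W$ after the last round. The class $L_r$ is active in round $r+1$, where its count is at most that of $L_{r+1}$. Lemma 1 gives
$$\mathbb E\,u(P_{L_{r+1}})\ge\mathbb E\,u(P_{L_r}).\tag{2}$$
The lemma also shows that tied leaders have equal conditional value, so $\mathbb E\,u(P_{L_1})$ is the value of $k$-NN. Chaining (2) proves the first claim.

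For strictness, take $u$ to be the identity and consider an arrangement with $P_i,P_j,P_l>0$ and $P_i\ne P_j$. With positive probability the first $k$ labels give these classes counts $(h-1,h-1,1)$. Both IOC and OLY then reach the active set $\{i,j\}$ with positive probability. The next label may go to whichever of $i,j$ is not the current $L_r$. On that history the term (1) for the new leader against the old is positive, so one instance of (2) is strict. $\square$

### 4.2 Uniform noise (Theorem 2)

Put $\alpha=\lambda-1$, and let $\Pr_i$ be the law under which class $i$ has weight $\lambda$. We must maximize $\sum_i\Pr_i(W=i)$.

Consider a history of length $t$ with active set $A$ of size $s$ and active count vector $c$. Under $\Pr_i$ its labels have probability $\lambda^{n_i}(m+\alpha)^{-t}$. Its contribution to the objective is therefore a fixed multiple of its *score*
$$\sum_{i\in A}\lambda^{c_i}\Pr\nolimits_i(W=i\mid\text{history}).\tag{3}$$

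Write $|c|$ for the sum of $c$, $e_i$ for a unit vector, and $c_{-j}$ for $c$ with coordinate $j$ removed. If $|c|<k$, the history continues with a string $w$ of inactive labels and then one active label. Its score is the sum of the scores of these extensions, weighted by $(m+\alpha)^{-|w|-1}$. These weights, summed over $w$, give $1/(s+\alpha)$.

By backward induction, the largest attainable score is the symmetric function $V$ given by $V(c)=\lambda^{c}$ for $s=1$, and by
$$V(c)=\frac1{s+\alpha}\sum_{i}V(c+e_i)\qquad(|c|<k),\tag{4}$$
$$V(c)=\max_jV(c_{-j})\qquad(|c|=k,\ s\ge2).\tag{5}$$
Note that (4) holds for $s=1$ too. Theorem 2 is part (c) of the following lemma.

**Lemma 2.**

*(a) If $|c|<k$, then $V(c+e_j)\ge V(c)$ for all $j$.*

*(b) If $|c|<k$ and $c_i\ge c_j$, then $V(c+e_i)\ge V(c+e_j)$.*

*(c) Every smallest coordinate attains the maximum in (5).*

*Proof.* We use induction on $s$. The case $s=1$ is immediate, so assume the lemma for $s-1$.

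*Part (c).* If $c_j$ is smallest, then up to order $c_{-j}$ is obtained from $c_{-i}$ by raising one coordinate from $c_j$ to $c_i$. Apply (a) for $s-1$.

*Part (b).* By symmetry we may assume $c_i>c_j$. First let $|c|=k-1$. The vector $c+e_j$ has a smallest coordinate $l\ne i$. If $l=j$, then (c), (a) for $s-1$, and (5) give
$$V(c+e_j)=V(c_{-j})\le V(c_{-j}+e_i)\le V(c+e_i).$$
If $l\ne j$, we use (b) for $s-1$ instead:
$$V(c+e_j)=V(c_{-l}+e_j)\le V(c_{-l}+e_i)\le V(c+e_i).$$
For smaller $|c|$, expand both sides by (4) and use downward induction on $|c|$. This is valid because coordinate $i$ of each $c+e_l$ is still at least coordinate $j$.

*Part (a).* Let $|c|=k-1$ and let $l$ be a smallest coordinate of $c$. By (b) it suffices to treat $j=l$. For $i\neq l$, coordinate $l$ remains smallest in $c+e_i$. Hence (c) and (4) give
$$\sum_{i\ne l}V(c+e_i)=\sum_{i\ne l}V(c_{-l}+e_i)=(s-1+\alpha)V(c_{-l}).$$
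By (5), $V(c_{-l})\le V(c+e_l)$. Therefore
$$(s+\alpha)V(c)=(s-1+\alpha)V(c_{-l})+V(c+e_l)\le(s+\alpha)V(c+e_l).$$
Downward induction through (4) extends this to smaller $|c|$. $\square$

### 4.3 General distributions (Theorem 3)

In this subsection $A$ ranges over sets of at least two classes that contain class 1. Put $\pi_A=\sum_{j\in A}p_j$ and $a_A=\min_{j\in A}p_j$.

Let $N^A$ be the counts of $A$ at time $\tau_A$. They are multinomial with $k$ trials and probabilities $p^A=(p_j/\pi_A)_{j\in A}$, whether or not a tournament ever visits $A$. Let $\zeta_A$ be the probability, given $N^A$, that a uniformly chosen class of smallest count in $N^A$ is class 1. Put $\beta_A=\mathbb E\,\zeta_A$.

**Step 1: bounds for every $k$.** Summing over the active set from which class 1 is deleted,
$$\mathrm{miss}_{\rm OLY}\le\sum_A\beta_A.\tag{6}$$

Now take any tournament $T$, and let $F_A$ be the first member of $A$ that it deletes. Just before that deletion the active set contains $A$, so $F_A$ is decided by time $\tau_A$. Let $S$ be an event that is determined by the first $k$ labels and is invariant under renaming within $A$. We claim that
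$$\Pr(F_A=1,\ S)\ge\mathbb E[\zeta_A\mathbf 1_S].\tag{7}$$

To see this, shuffle $p$ within $A$ only. By symmetry, the left side is the probability that $S$ occurs and $P_{F_A}=p_1$. The right side is the same probability with $F_A$ replaced by a random class of smallest count in $N^A$. Lemma 1, applied at time $\tau_A$ with $u(v)=\mathbf 1[v\ge p_1]$, gives (7).

Taking $S$ to be the whole space gives $\mathrm{miss}_T\ge\max_A\beta_A$. With (6), this proves the factor $2^{m-1}$. To remove the factor we will apply (7) on disjoint events.

**Step 2: how class 1 comes last.** Let $\theta\in(a_A,p_1)$ be the unique root of the increasing function
$$\log(\theta/p_1)+\sum_{j\in A\setminus\{1\}}\max\{0,\log(\theta/p_j)\}.\tag{8}$$
Put $v_1=\theta$ and $v_j=\max(\theta,p_j)$ for $j\ne1$. Let $Z_A=\sum_{j\in A}v_j$ and $q^A=v/Z_A$.

Let $K_A$ be the set of distributions $q$ on $A$ with $q_1\le q_j$ for all $j$. Since $\sum_j\log(v_j/p_j)=0$, the relative entropy satisfies
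$$D(q\|p^A)=D(q\|q^A)+\log\frac{\pi_A}{Z_A}+\sum_{j\ne1}(q_j-q_1)\log\frac{v_j}{p_j}.$$
The last sum is nonnegative on $K_A$ and vanishes at $q^A$. So $q^A$ is the unique minimizer on $K_A$. Also $Z_A<\pi_A$, because $p^A\notin K_A$.

A possible value $q$ of $N^A/k$ has probability between $(k+1)^{-m}e^{-kD(q\|p^A)}$ and $e^{-kD(q\|p^A)}$ [5, Theorem 11.1.4]. The variable $\zeta_A$ lies in $[1/m,1]$ on $K_A$ and is zero elsewhere. Possible values in $K_A$ approach $q^A$: round $kq^A$ down and give the remainder to a class other than 1. Let $Q_A$ be the law with density $\zeta_A/\beta_A$. It follows that
$$\beta_A^{1/k}\to Z_A/\pi_A,\qquad N^A/k\to q^A\ \text{ in }Q_A\text{-probability}.\tag{9}$$

Call $A$ *upper* if $p_j\le a_A$ for all $j\notin A$, and put $\beta=\sum_{A\text{ upper}}\beta_A$. We show that the other sets contribute $o(\beta)$ to (6). With $\ell(v,p)=v\log(v/p)-v+p$, we have
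$$\pi_A-Z_A=\min_{\theta>0}\Big[\ell(\theta,p_1)+\sum_{j\in A\setminus\{1\}}\ell(\max(\theta,p_j),p_j)\Big],$$
because the derivative of the bracket is (8). Each term of the sum is nonincreasing in $p_j$.

Exchanging a member of $A$ for a more probable outside class thus raises $\pi_A$ and does not raise $\pi_A-Z_A>0$. It strictly raises $Z_A/\pi_A$. Repeated exchanges end at an upper set, and the claim follows from (9).

**Step 3: the lower bound.** For $j\in A$ we have $\pi_Aq^A_j>v_j>a_A$. Fix $\delta>0$ with $\pi_Aq_j^A>a_A+\delta$ for all $A$ and all $j\in A$. Let $S_A$ be the event that
$$n_j(k)>(a_A+\delta)k\ \ \text{for all }j\in A,\qquad n_j(k)<(p_j+\delta)k\ \ \text{for all }j\notin A .$$
It is invariant under renaming within $A$.

Under $Q_A$, the positions of the $A$-labels and the values of the other labels keep their original law. They remain independent of the subsequence of $A$-labels, whose first $k$ terms are in uniformly random order given $N^A$. By (9), $n_j(k)/k$ tends in probability to $\pi_Aq_j^A$ for $j\in A$, and to $p_j$ otherwise. Hence $Q_A(S_A)\to1$.

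Next let $A\ne A'$ be upper sets. After exchanging their names if necessary, some $j\in A'\setminus A$ has $p_j=a_{A'}$. If $a_{A'}<a_A$, take a least probable member of $A'$. If $a_{A'}=a_A$, take any member of the symmetric difference. The two events impose opposite conditions on $n_j(k)$, so $S_A$ and $S_{A'}$ are disjoint.

Now (7) gives, uniformly over $T$,
$$\mathrm{miss}_T\ge\sum_{A\text{ upper}}\beta_AQ_A(S_A)=(1-o(1))\beta,\qquad \mathrm{reg}_T\ge(p_1-p_2-o(1))\beta.\tag{10}$$

**Step 4: the upper bound.** By (6) and Step 2, $\mathrm{miss}_{\rm OLY}\le(1+o(1))\beta$. For the regret, let $W_A$ be the winner when OLY is run on the same labels from the active set $A\setminus\{1\}$. Then
$$\mathrm{reg}_{\rm OLY}\le\sum_{A\text{ upper}}\beta_A\,\mathbb E_{Q_A}[p_1-p_{W_A}]+o(\beta).$$

Fix an upper set $A$ and a nonempty $C\subseteq A\setminus\{1\}$. The counts of $C$ at $\tau_C$ are its counts in $N^A$ plus at least $N_1^A=(q_1^A+o(1))k$ fresh draws from $p$ restricted to $C$. If $i,j\in C$ and $p_i>p_j$, then $q^A_i\ge q^A_j$. So $i$ is strictly ahead of $j$ at $\tau_C$ with $Q_A$-probability tending to one.

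There are finitely many sets $C$, and $A$ contains a class of probability $p_2$. Hence $Q_A(p_{W_A}=p_2)\to1$, and $\mathrm{reg}_{\rm OLY}\le(p_1-p_2+o(1))\beta$. Together with (10), this proves both limits.

**Step 5: IOC.** Take $p=(\frac12,\frac14+\varepsilon,\frac14-\varepsilon)$ with $\varepsilon>0$ small. IOC misses whenever $n_1(k)<k/3$, so the binomial tail gives $\liminf\mathrm{miss}_{\rm IOC}^{1/k}\ge3\cdot2^{-5/3}>0.944$. By (9),
$$\mathrm{miss}_{\rm OLY}^{1/k}\to\max\Big\{\frac{2\sqrt{p_1p_2}}{p_1+p_2},\ 3(p_1p_2p_3)^{1/3}\Big\}.$$
The first term is close to $2\sqrt2/3<0.943$. The second is strictly below $3\cdot2^{-5/3}$. Regret and miss probability differ by bounded factors, so both ratios grow exponentially. $\square$

### 4.4 Three classes (Theorem 4a)

Work in the shuffled model. When two classes $x,z$ remain, Lemma 1 says to keep the leader. This is the first of the two to reach count $h$, which we denote by $R(x,z)$. That settles $m=2$.

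For $m=3$, condition on the first $k$ labels. Let $y$ have the smallest count, and let $x,z$ be the other classes in either order. We must show that $R(x,z)$ is at least as accurate as $R(y,z)$.

Stop at the first time $t\ge k$ at which $n_x=n_y$ or $\max(n_x,n_z)\ge h$. At that time at most one class has reached $h$, and it is not $y$. There are three cases.

- If no class has reached $h$, then $n_x=n_y$, and the two choices have equal conditional value by symmetry.
- If $z$ has reached $h$, it wins under both choices.
- If $x$ has reached $h$, then $R(x,z)=x$. When $R(y,z)$ is later decided, its count is $h\le n_x$. Lemma 1 at that time shows that $x$ is at least as good. $\square$

### 4.5 Five or more classes (Theorem 4b)

Suppose $T$ is most accurate for every $p$, and deletes one class per round. Then no change to its decisions can improve it in any shuffled model.

First consider uniform noise with $\lambda=m$. Deleting a sole leader $x$ leaves a score (3) of at most $(m-1)\lambda^{n_x-1}$. Keeping $x$ to the end scores $\lambda^{n_x}$, which is larger. Every finite label string has positive probability in this model, so $T$ almost surely never deletes a sole leader. We now find a $p$ for which this is a mistake.

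Put $\eta=1/64$ and $\rho=\eta/(1+\eta)$. Choose $r_0$ with $m^2(1+\eta)^{-r_0}\le\frac12$, and write $k=mc+r$ with $r_0\le r<r_0+m$. For $0<\varepsilon<\eta$, let
$$p\propto(1,1,\eta,\varepsilon,\dots,\varepsilon).$$
Call the classes of weight $1$, $\eta$ and $\varepsilon$ *strong*, *weak* and *faint*. Regret is proportional to the expected *loss*, defined as one minus the weight of the winner.

In the shuffled model, condition on a first round in which class $x$ has $c+r$ votes and every other class has $c$. A *placement* specifies the strong pair and the weak class. Its posterior weight is proportional to $1$, $\eta^r$ or $\varepsilon^r$ according as $x$ is strong, weak or faint. We compare expected losses summed with these weights.

**Sparing $x$.** The tournament $T$ deletes some $y\ne x$. Consider the $m-2$ placements in which $x$ is weak and $y$ is strong. In each, the next $c$ active labels all equal $x$ with probability $\rho_\varepsilon^c$, where
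$$\rho_\varepsilon=\frac{\eta}{1+\eta+(m-3)\varepsilon}.$$
Such a continuation contains only the labels $x$ and $y$, so it has the same probability in all these placements. After it, $x$ is still the sole leader, and $T$ deletes some $y'\neq x$. In one of the placements $y'$ is the other strong class. The weighted loss of $T$ is therefore at least
$$(1-\eta)\,\eta^r\rho_\varepsilon^c.\tag{11}$$

**Deleting $x$.** Instead delete $x$ and continue with OLY. As $\varepsilon\to0$, the placements with $x$ faint have vanishing weight. In the others, the run at $\varepsilon=0$ ends almost surely, so the expected loss tends to its value at $\varepsilon=0$.

At $\varepsilon=0$ the faint classes stay at count $c$, never lead, and never win. If $x$ is weak, the loss is zero. Consider one of the fewer than $m^2$ placements with $x$ strong. The weak class can win in only two ways.

1. It receives all $c+r$ new votes in the second round. This has probability $\rho^{c+r}$.
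2. The remaining strong class rises above $c$, and hence outlasts every faint class, but loses the final round. The weak class must then receive a majority of the first $k-2c$ labels after time $k$ that belong to these two classes.

Since $m\ge5$, we have $k-2c\ge3c$. By the Chernoff bound and the choice of $\eta$, the second event has probability at most
$$\big(2\sqrt{\rho(1-\rho)}\big)^{3c}=\rho^c(1+\eta)^{-2c}.$$
The limiting weighted loss is thus at most
$$(1-\eta)\,\eta^r\rho^c\cdot m^2\Big[(1+\eta)^{-r}+\eta^{-r}(1+\eta)^{-2c}\Big].\tag{12}$$

As $k$ grows, $r$ stays bounded and $c\to\infty$, so the factor $m^2[\cdots]$ is eventually below 1. For such $k$ and sufficiently small $\varepsilon$, (11) and (12) show that deleting $x$ strictly improves $T$. This is a contradiction. $\square$

## 5. RELATED WORK

Plurality on a fixed sample is the multinomial selection procedure of Bechhofer, Elmaghraby and Morse [3], and the vector in Theorem 2 is the slippage configuration of that literature. Among symmetric rules that read a fixed number of labels, plurality is optimal by the argument of [2]. D'Archivio *et al.* [6, Lemma 4] give a recent strengthening. Levin and Robbins [11] assess sequential procedures, with and without elimination, by the same criterion $\mathbb E\,p_W$ that we use.

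The closest optimality theorem we know is due to Gupta and Miescke [8]. For independent populations from an exponential family, they show that the natural terminal decision is uniformly best among symmetric ones. Under log-concavity they obtain similar results for the choice of survivors within a stage. Our use of a shuffled prior and backward induction follows this tradition, and Theorem 1 applies its terminal-decision principle round by round. In their setting, exchanging one survivor for another does not change the size of the next sample. In a tournament it does, and Theorem 4(b) shows that the classical conclusion then fails. Theorems 2, 3 and 4(a) need different arguments for this reason.

OLY also resembles Successive Rejects [1]. For Gaussian arms, Imbens, Qin and Wager [9] give elimination designs with a better error exponent than uniform sampling on every instance. Khair and Komiyama [10] optimize the phase lengths for a worst-case exponent. The union bound (6) and the minimization over $K_A$ are multinomial versions of steps in those analyses. Both papers fix the total budget and always reject an empirically worst arm, so their results neither imply nor follow from ours. Here the number of votes held is fixed and the rejected class is the variable. Under that constraint we obtain exact comparisons at finite $k$, and instance-by-instance optimality including the leading constant.

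## 6. REFERENCES

[1] J.-Y. Audibert, S. Bubeck, and R. Munos. Best arm identification in multi-armed bandits. In *Proceedings of COLT*, 2010.

[2] R. R. Bahadur and L. A. Goodman. Impartial decision rules and sufficient statistics. *Annals of Mathematical Statistics*, 23:553–562, 1952.

[3] R. E. Bechhofer, S. Elmaghraby, and N. Morse. A single-sample multiple-decision procedure for selecting the multinomial event which has the highest probability. *Annals of Mathematical Statistics*, 30:102–119, 1959.

[4] T. M. Cover and P. E. Hart. Nearest neighbor pattern classification. *IEEE Transactions on Information Theory*, 13:21–27, 1967.

[5] T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

[6] N. D'Archivio, G. Giakkoupis, F. Giroire, and E. Natale. Plurality consensus for $h$-majority via first-repetition rules. arXiv:2611.16037, 2026.

[7] L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

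[8] S. S. Gupta and K. J. Miescke. Sequential selection procedures: a decision theoretic approach. *Annals of Statistics*, 12:336–350, 1984.

[9] G. Imbens, C. Qin, and S. Wager. Admissibility of completely randomized trials: a large-deviation approach. arXiv:2506.05329, 2025.

[10] M. Khair and J. Komiyama. Rethinking successive rejects algorithms. arXiv:2610.22051, 2026.

[11] B. Levin and H. Robbins. Selecting the highest probability in binomial or multinomial trials. *Proceedings of the National Academy of Sciences*, 78:4663–4666, 1981.

[12] T. Liu, K. Yang, and A. W. Moore. The IOC algorithm: efficient many-class non-parametric classification for high-dimensional data. In *Proceedings of KDD*, 2004.

[13] R. L. Plackett. The analysis of permutations. *Applied Statistics*, 24:193–202, 1975.
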